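# Minimax Estimation of a Mean Vector for Arbitrary Quadratic Loss and Unknown Symmetric Unimodal Errors, Given Enough Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean vector of dimension $p\ge3$ is to be estimated from $n+1$ independent observations under a given quadratic loss. Berger, Bock, Brown, Casella and Gleser (1977) improved on the sample mean for normal observations with completely unknown covariance matrix. Here normality is removed. The errors are assumed to be centrally symmetric, nondegenerate and of finite variance, with either unimodal one-dimensional projections or densities that decrease along rays. They need not be elliptical or identically distributed. Regularized forms of the 1977 estimator are shown to beat the sample mean at every mean vector and every such error law, provided that $n-p$ exceeds an absolute multiple of $\log p$. The permitted range of the shrinkage constant approaches the normal-theory range $(0,2(p-2))$ as $n-p$ and either $p$ or the regularization grow. For densities that decrease along rays and large $p$, the original estimator is covered as well, and the order $\log p$ is shown to be necessary over the corresponding Olshen–Savage class. A version with explicit constants holds, for unimodal projections, from $5p+60$ observations on.

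*AMS subject classifications.* 62C20, 62H12, 62G35.

*Key words and phrases.* Minimax, mean, quadratic loss, unknown covariance matrix, symmetry, unimodality.

## 1. Introduction

Let $Y_i=\theta+e_i$, $1\le i\le N=n+1$, be observations in $\mathbb R^p$, where $p\ge3$ and $n\ge p+2$. Put
$$X=\frac1N\sum Y_i,\qquad W=\frac1N\sum(Y_i-X)(Y_i-X)^t,\qquad \Sigma=\operatorname{Cov}(X).$$
The loss in estimating $\theta$ by $\delta$ is $(\delta-\theta)^tQ(\delta-\theta)/\operatorname{tr}(Q\Sigma)$, with $Q$ known and positive definite. For a normal sample, $X$ is $N(\theta,\Sigma)$ and $W$ is an independent Wishart $(\Sigma,n)$ matrix.

Stein (1956) showed that $X$ is inadmissible in the normal problem with $Q=\Sigma=I$. Berger, Bock, Brown, Casella and Gleser (1977) treated general $Q$ and completely unknown $\Sigma$, with bounds on the shrinkage constant found by simulation. Gleser (1979) enlarged their class, Berger and Haff (1983) gave analytic bounds, and Gleser (1986) obtained further estimators from unbiased estimates of risk. All of this work assumes normality. Fourdrinier, Strawderman and Wells (2003) allow the sample as a whole to be elliptically distributed, under the invariant loss. In that model the observations are independent only when they are normal.

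Other exact results for nonnormal errors use information about the covariance structure. Examples are spherical symmetry in Brandwein and Strawderman (1978), coordinatewise sign invariance in Xu (1997), and bounds on a Stein kernel in Fathi, Goldstein, Reinert and Saumard (2022). Wang, Tong, Cao and Miao (2014) allow an unknown law and covariance matrix, with asymptotic conclusions.

This paper obtains exact domination when both the covariance matrix and the shape of the errors are unknown. For $\kappa\ge1$, say that the errors belong to $\mathcal S_\kappa$ if they are independent, have finite second moments, span $\mathbb R^p$ almost surely, and satisfy
$$e_i\overset d=-e_i,\qquad P(|x^te_i-1|\le u)\le\kappa u\quad\text{for all }x\in\mathbb R^p,\ u>0. \tag{1.1}$$
Thus no projection concentrates near a nonzero value. The class is invariant under nonsingular linear maps, so it places no restriction on $\Sigma$.

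Let $\mathcal U_\kappa$ be the subclass in which $e_i\overset d=U^{1/\kappa}Z_i$, with $U$ uniform on $(0,1)$ and $Z_i$ symmetric and independent of $U$. These are the symmetric $\kappa$-unimodal laws of Olshen and Savage (1970). They satisfy (1.1), since for $u<1$ the probability there is at most $\frac12[1-((1-u)/(1+u))^\kappa]\le\kappa u$. There are two main examples.

- Symmetric errors whose one-dimensional projections are all unimodal satisfy (1.1) with $\kappa=1$, by the same calculation applied to $x^te_i$. This covers every elliptical law in dimension $p\ge3$, every symmetric log-concave law, and mixtures of these.
- Symmetric densities that are nonincreasing along rays from the origin are $p$-unimodal (Olshen and Savage (1970)).

Write $m=n-p+1$, $n^*=n-p-1$, $\lambda=\operatorname{ch}_{\min}(QW)$ and $F=n^*X^tW^{-1}X$. The estimators studied are
$$\delta^{c,h}(X,W)=\bigl(I-c\lambda h(F)Q^{-1}W^{-1}\bigr)X. \tag{1.2}$$
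For $b\ge0$, let $\mathcal H_b$ consist of the positive nonincreasing functions $h$ such that $uh(u)\le1$ and both $uh(u)$ and $(b+u)^2h(u)$ are nondecreasing. It contains $1/(b+u)$ and $1/\max(b,u)$, and $\mathcal H_0$ contains the class of Gleser (1979). The estimator $\delta^c$ of Berger et al. has $h(u)=1/u$. Their truncated estimator $\delta^{*c}$ has $h(u)=1/\max(c,u)$.

Let $\Delta_c$ be $\operatorname{tr}(Q\Sigma)$ times the difference between the risks of $\delta^{c,h}$ and $X$. The risk of $X$ is identically 1, and $X$ is minimax for normal samples. Hence $\delta^{c,h}$ is minimax over any class that contains the normal samples and on which $\Delta_c\le0$.

**Theorem 1.** *There are absolute constants $K_0$ and $K$ with the following property. Let $h\in\mathcal H_b$ and*
$$\min(m,\,p+b)\ge K_0\log(p\kappa). \tag{1.3}$$
*Suppose either that $b\ge1$ and the errors belong to $\mathcal S_\kappa$, or that $b\ge0$ and they belong to $\mathcal U_\kappa$. Then*
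$$c_*=2(p-2)-K\left[\frac pm+\Bigl(\frac p{p+b}\Bigr)^{1/2}\right]$$
*exceeds $p-2$, and for all $\theta$ and all $c>0$,*
$$\Delta_c\le-\frac{c(c_*-c)}{n^*}\,E[\lambda h(F)].$$
*In particular, if $0<c<c_*$, then $\delta^{c,h}$ has strictly smaller risk than $X$ at every $\theta$ and every such error law.*

The ratio $c_*/(2(p-2))$ tends to 1 as $\min(m,p+b)\to\infty$, even if $p/n\to1$. For large $p$ and $m\ge2K_0\log p$, the theorem applies to $\delta^c$ itself over $\mathcal U_p$. The constants $K_0$ and $K$ are not evaluated, but for one choice of $h$ the conditions can be made explicit.

**Theorem 2.** *Let $h(u)=1/(n^*+u)$, so that $\delta^{c,h}=X-(c\lambda/n^*)Q^{-1}(W+XX^t)^{-1}X$. Suppose that the errors belong to $\mathcal S_\kappa$ and that $N\ge5p+10\log\kappa+60$. Then $\Delta_c<0$ for all $\theta$ whenever*
$$0<c\le\bar c=\frac{2n^*}N\left[p-2-\frac{(p+4)^2}N\right].$$

The condition on $N$ makes $\bar c$ positive. Table 1 gives some values.

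**Table 1.** Values of $\bar c$, rounded down, valid for every $\kappa\le p$

| $p$ | $N=100$ | $200$ | $500$ | $1000$ | $2(p-2)$ |
|---|---|---|---|---|---|
| 3 | 0.96 | 1.47 | 1.78 | 1.89 | 2 |
| 5 | | 5.00 | 5.59 | 5.79 | 6 |
| 10 | | 13.19 | 14.85 | 15.42 | 16 |
| 20 | | 26.91 | 32.21 | 34.08 | 36 |
| 50 | | | 75.56 | 85.47 | 96 |

Section 3 shows, for $h(u)=1/(b+u)$, that $2(p-2)$ cannot be exceeded and that $m>\log\kappa$ is necessary for large $\kappa$. It also treats $p>n$.

## 2. Minimaxity of $\delta^{c,h}$

Replacing $Y_i$ by $Q^{1/2}Y_i$ reduces the problem to $Q=I$. The letter $C$ denotes positive absolute constants, which may change from line to line.

The argument conditions on the errors up to sign, as Efron (1969) and Eaton and Efron (1970) did for the $t$ and $T^2$ statistics. Rare sign patterns make $W$ nearly singular, and (1.1) is used to control their effect.

Put $\bar e=X-\theta$ and $S=N^{-1}\sum e_ie_i^t=W+\bar e\bar e^t$. Define
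$$r=n^*\bar e^tW^{-1}\bar e,\qquad t=n^*\bar e^tW^{-1}\theta,\qquad \rho=n^*\theta^tW^{-1}\theta,\qquad \rho_0=n^*\theta^tS^{-1}\theta,$$
so that $F=\rho+r+2t$.

Write $e_i=\varepsilon_ie_i^\circ$, where the $\varepsilon_i$ are independent fair signs, independent of the $e_i^\circ$. Let $E^\varepsilon$ and $P^\varepsilon$ refer to the signs alone. The matrix $S$ does not depend on the signs. The $N\times p$ matrix $\Gamma$ with rows $N^{-1/2}(S^{-1/2}e_i^\circ)^t$ has orthonormal columns. Set
$$\zeta=\Gamma^t\varepsilon=N^{1/2}S^{-1/2}\bar e,\qquad R=N-|\zeta|^2=\min_x\sum_i(1-x^te_i)^2 .$$
Lemma 1 below shows that $R>0$ almost surely. Hence $W$ is invertible, with
$$W^{-1}=S^{-1/2}(I+\zeta\zeta^t/R)S^{-1/2}. \tag{2.1}$$

Let $y$ be the component of $\zeta$ along $S^{-1/2}\theta$, or along any fixed direction if $\theta=0$. Then (2.1) gives
$$r=\frac{n^*|\zeta|^2}R,\qquad t=\frac{y(n^*N\rho_0)^{1/2}}R,\qquad \rho=\rho_0\Bigl(1+\frac{y^2}R\Bigr). \tag{2.2}$$
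Define
$$\tau=\frac{n^*Ny^2}{R(R+y^2)},\qquad V=2r-4\tau,\qquad \omega=\lambda h(F).$$
Note that $t^2=\rho\tau$ and that $r-\tau=n^*[N/(R+y^2)-1]\ge0$.

For fixed $g\in\mathbb R^p$ we have $E^\varepsilon\exp(g^t\zeta)\le\exp(|g|^2/2)$. Averaging over a normal $g$ gives $E^\varepsilon\exp(2|\zeta|^2/5)\le5^{p/2}$, so
$$P^\varepsilon(|\zeta|^2\ge u)\le q(u):=\min(1,\,5^{p/2}e^{-2u/5}). \tag{2.3}$$

Call a positive function $w$ of a positive definite matrix a *weight* if
$$w(S')\ge\gamma^2w(S)\quad\text{whenever }S'\ge\gamma S,\ 0<\gamma\le1.$$
In particular, a weight is monotone. The first lemma holds in every dimension $p\ge1$.

**Lemma 1.** *Let the errors belong to $\mathcal S_\kappa$, let $w=w(S)$ be a weight, let $1\le k\le m=N-p$, and put $\beta=\binom mk/\binom Nk$. For $x>0$,*
$$E[w;\,R\le x]\le\binom Nk\beta^{-2}\Bigl(\frac{\kappa^2x}\beta\Bigr)^{k/2}q(N-k-x)\,Ew .$$

*Proof.* For a set $J$ of $k$ indices, let $S_J=N^{-1}\sum_{i\notin J}e_ie_i^t$ and $R_J=\min_z\sum_{i\notin J}(1-z^te_i)^2$. The ratios $\det S_J/\det S$ are the $k\times k$ principal minors of the rank $m$ projection $I-\Gamma\Gamma^t$. They sum to $\binom mk$, so one of them is at least $\beta$. For such a $J$, the inequality $S_J\le S$ gives $S_J\ge\beta S$. Hence $w(S)\le\beta^{-2}w(S_J)$.

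Restore the indices $i_1<\dots<i_k$ of $J$ one at a time. Let $z_j$ be the least squares minimizer just before $i_j$ is restored. By the recursive residual formula (Brown, Durbin and Evans (1975)), restoring $i_j$ raises the minimum by $(1-z_j^te_{i_j})^2$ times the ratio of the old Gram determinant to the new one. This ratio is at least $\beta$. Thus $R\le x$ implies
$$R_J\le x,\qquad |1-z_j^te_{i_j}|\le(x/\beta)^{1/2}\quad(1\le j\le k).$$

Now fix $J$, and work on the event that $S_J$ is nonsingular. Each $z_j$ depends only on errors already present. By (1.1), the last $k$ inequalities therefore have probability at most $(\kappa^2x/\beta)^{k/2}$ given $(e_i)_{i\notin J}$. By (2.3), applied to those $N-k$ errors,
$$E[w(S_J);\,S_J>0,\ R_J\le x]\le q(N-k-x)\,Ew(S).$$
Sum over $J$. ∎

The next lemma takes the place of integration by parts.

**Lemma 2.** *Let the errors belong to $\mathcal S_\kappa$. If $h\in\mathcal H_b$ and $E[(1+\operatorname{tr}S)h(F)]<\infty$, then*
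$$\Delta_c\le-(c/n^*)\,E[\omega(V-c)].$$

*Proof.* All terms below are integrable, because $\lambda$ and $|\bar e|^2$ are at most $\operatorname{tr}S$, while $\lambda r\le n^*|\bar e|^2$ and $\lambda|t|\le n^*|\bar e||\theta|$. Expand the loss, and use $\lambda X^tW^{-2}X\le F/n^*$ and $Fh(F)\le1$. This gives
$$\Delta_c\le-(c/n^*)E[\omega(2r+2t-c)].$$
Reversing all signs fixes $\lambda,r,\rho,\tau$ and reverses $t$. Put $F_\pm=\rho+r\pm2t$ and $h_\pm=h(F_\pm)$. The monotonicity of $h(u)$ and $uh(u)$ gives
$$|h_+-h_-|(F_++F_-)\le(h_++h_-)|F_+-F_-|.$$
Since $t^2=\rho\tau$, it follows that
$$|t(h_+-h_-)|\le2\tau(h_++h_-). \tag{2.4}$$
Hence $E[\omega t]\ge-2E[\omega\tau]$. ∎

If $b>0$, then $h\le4h(b)\le4/b$, so the integrability condition holds automatically.

**Proof of Theorem 1.** Put
$$\ell=\min(m,p+b),\quad d=\min(m,p),\quad \sigma^2=\frac N{m(p+b)},\quad \vartheta=\frac pm+\Bigl(\frac p{p+b}\Bigr)^{1/2}.$$
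Then
$$d\le\ell,\qquad \sigma^2\le2/\ell,\qquad Nd\le2pm,\qquad 1/\ell\le\vartheta\le2p/\sqrt\ell. \tag{2.5}$$
We may assume that $\ell\ge100$. The aim is to prove
$$E[\omega(V-2(p-2))]\ge-C\vartheta\,E\omega. \tag{2.6}$$
Let $\lambda_S=\operatorname{ch}_{\min}(S)$, $F_0=p+\rho_0$ and $w=\lambda_Sh(F_0)$. Since $h(u/\gamma)\ge\gamma h(u)$ for $\gamma\le1$, the function $w$ is a weight. Also $0<Ew<\infty$. Write $\tilde E[\,\cdot\,]=E[w\,\cdot\,]/Ew$.

*Step 1: the singularity at $X=0$.* We claim that
$$\tilde E(b+F)^{-8}\le C\kappa^{16}. \tag{2.7}$$
This is trivial if $b\ge1$. Otherwise $p\ge99$ and the errors belong to $\mathcal U_\kappa$. By the lack of memory of $-\log U$, the variable $U^{1/\kappa}$ is the product of a random power of $1/2$ and an independent variable with density proportional to $x^{\kappa-1}$ on $[1/2,1]$. So we may write $e_i=\xi_ia_i$, where the $\xi_i$ are independent of one another and of $a=(a_i)$, are symmetric, satisfy $1/2\le|\xi_i|\le1$, and have densities bounded by $\kappa$.

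With $S_a=N^{-1}\sum a_ia_i^t$, we have $S_a/4\le S\le S_a$. Thus, given $a$, the weight $w$ varies by a factor of at most 16, and
$$F\ge(n^*/N)\,|N^{1/2}S_a^{-1/2}X|^2 .$$
The vector on the right is a translate of $\Gamma_a^t\xi$, where $\Gamma_a$ has $p$ orthonormal columns.

A $p$-dimensional orthogonal projection of a vector whose independent coordinates have densities at most $\kappa$ has density at most $(\sqrt2\kappa)^p$. This is Theorem 1.1 of Livshyts, Paouris and Pivovarov (2016), which sharpens Rudelson and Vershynin (2015). A ball of radius $\sqrt{px}$ has volume at most $(2\pi ex)^{p/2}$, and $n^*p\ge N$. Therefore
$$P(F\le x\mid a)\le(35\kappa^2x)^{p/2},$$
and $E[F^{-8}\mid a]\le C\kappa^{16}$. This proves (2.7). It also verifies the integrability condition of Lemma 2 in this case.

*Step 2: typical signs.* Put
$$D=|\zeta|^2-p=m-R,\qquad A=\lambda_SS^{-1},\qquad T=\operatorname{tr}A\le p,\qquad Z=\zeta^tA\zeta,$$
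and let
$$G=\{|D|\le\ell/100,\ \ y^2\le\ell/100,\ \ |Z-T|\le(m+T)/2\}.$$
If $M$ is symmetric with $\|M\|\le1$ and $\operatorname{tr}M^2\le v$, then $\varepsilon^tM\varepsilon$ has variance at most $2v$. The Hanson–Wright inequality (see Rudelson and Vershynin (2013)) states that
$$P^\varepsilon(|\varepsilon^tM\varepsilon-\operatorname{tr}M|>u)\le2\exp(-\min(u^2/v,u)/C).$$
These facts apply to $D$ with $v=d$, using either $\Gamma\Gamma^t$ or $I-\Gamma\Gamma^t$. They apply to $y^2$ with $v=1$ and to $Z$ with $v=T$. Thus $E^\varepsilon D=0$, $E^\varepsilon D^2\le2d$, $E^\varepsilon y^2=1$, $E^\varepsilon y^4\le3$, and
$$P^\varepsilon(G^c)\le Ce^{-\ell/C},\qquad P^\varepsilon(R<m/2)\le2e^{-m/C}. \tag{2.8}$$

*Step 3: $\omega$ is nearly constant on $G$.* Let $\|\cdot\|_2$ denote the $L^2$ norm over the signs. Define
$$\Lambda=\lambda_S/\lambda,\qquad \Lambda_1=\operatorname{ch}_{\max}(A+A^{1/2}\zeta\zeta^tA^{1/2}/m),\qquad \Lambda_0=E^\varepsilon\Lambda_1 .$$
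By (2.1), $\Lambda$ is given by the formula for $\Lambda_1$ with $R$ in place of $m$. So $\Lambda/\Lambda_1$ lies between 1 and $m/R$, and $|\Lambda/\Lambda_1-1|\le2|D|/m$ on $G$.

Also $\max(1,Z/m)\le\Lambda_1\le1+Z/m$. Hence $(m+T)/(2m)\le\Lambda_0\le(m+T)/m$, and $1/C\le\Lambda_1/\Lambda_0\le C$ on $G$.

Let $g$ be a unit top eigenvector of the matrix defining $\Lambda_1$, and put $x=\Gamma A^{1/2}g$. Then $|x|\le1$ and $(x^t\varepsilon)^2\le Z$. Testing with $g$ shows that reversing $\varepsilon_i$ lowers $\Lambda_1$ by at most $4|x_i||x^t\varepsilon|/m$. The inequality of Efron and Stein (1981) bounds the variance by half the expected sum of the squared decreases. Therefore $\|\Lambda_1-\Lambda_0\|_2^2\le8T/m^2$, and
$$\|\Lambda_1/\Lambda_0-1\|_2\le\frac{C\sqrt T}{m+T}\le\frac{C\sqrt d}m .$$

Next, $r-p=[(N-2)D-2p]/R$. Use (2.2) and $b+F_0\ge2(\rho_0(p+b))^{1/2}$ to get, on $G$,
$$\frac{|F-F_0|}{b+F_0}\le2\sigma^2|D|+\frac{4+2y^2}m+2\sigma|y| .$$
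By (2.5), the right side is less than $1/2$ on $G$ and has $L^2$ norm at most $C(\sigma+1/m)$. Moreover, the definition of $\mathcal H_b$ gives
$$\Bigl|\log\frac{h(F)}{h(F_0)}\Bigr|\le2\Bigl|\log\frac{b+F}{b+F_0}\Bigr|. \tag{2.9}$$
Set $\omega_0=w/\Lambda_0$, which does not depend on the signs. The ratio $\omega/\omega_0$ is the product of $\Lambda_0/\Lambda_1$, $\Lambda_1/\Lambda$ and $h(F)/h(F_0)$. The estimates above yield
$$1/C\le\omega/\omega_0\le C\ \text{ on }G,\qquad \|(\omega/\omega_0-1)1_G\|_2\le C(\sigma+\sqrt d/m). \tag{2.10}$$

*Step 4: the contribution of $G$.* On $G$,
$$r\ge p+\frac{(N-2)D}m-\frac{4p}m,\qquad \tau\le\frac Nmy^2\Bigl(1+\frac{6|D|}m\Bigr).$$
Hence, on $G$,
$$V-2(p-2)\ge V_0-\frac{12p}m-\frac{24Ny^2|D|}{m^2},\qquad V_0=\frac{2(N-2)D-4N(y^2-1)}m .$$
Here $E^\varepsilon V_0=0$, $\|V_0\|_2\le CN\sqrt d/m$ and $E^\varepsilon[Ny^2|D|/m^2]\le Cp/m$. Write
$$E^\varepsilon[(\omega/\omega_0)V_0;G]=E^\varepsilon[(\omega/\omega_0-1)V_0;G]-E^\varepsilon[V_0;G^c],$$
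and apply the Schwarz inequality with (2.8) and (2.10). By (2.5),
$$\frac{N\sqrt d}m\,\sigma\le\frac Nm\Bigl(\frac{2p}{p+b}\Bigr)^{1/2}\le\sqrt2\,\vartheta,\qquad \frac{Nd}{m^2}\le\frac{2p}m,\qquad \frac{N\sqrt d}m\le2p .$$
It follows that
$$E[\omega(V-2(p-2));G]\ge-C(\vartheta+pe^{-\ell/C})\,E\omega_0. \tag{2.11}$$

*Step 5: the contribution of $G^c$.* We always have $\lambda\le\lambda_S$, $V\ge-2r$ and $\rho_0\le\rho\le2F+2r$. By (2.9) and the monotonicity of $h$,
$$\omega(V-2(p-2))\ge-2w(r+p)\Bigl(2+\frac{p+2r}{b+F}\Bigr)^2\ge-Cw(r+p)^3\Bigl(1+\frac1{b+F}\Bigr)^2 .$$

Lemma 1 with $k=50$ gives $\tilde ER^{-24}\le(N\kappa)^C$. The signs are still fair under $\tilde E$. Also $r\le2|\zeta|^2$ when $R\ge m/2$, and $r\le N^2/R$ always. Thus (2.3), (2.8) and the Schwarz inequality give
$$\tilde Er^{12}\le Cp^{12}+C(N\kappa)^Ce^{-m/C}\le C(p\kappa)^C,$$
where the last step uses $N\le mp$.

Apply Hölder's inequality with exponents $4,4,2$, together with (2.7), (2.8) and $w\le(1+p)\omega_0$. The result is
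$$E[\omega(V-2(p-2));G^c]\ge-C(p\kappa)^Ce^{-\ell/C}\,E\omega_0. \tag{2.12}$$

If $K_0$ is large, (1.3) makes the exponential terms in (2.11) and (2.12) at most $C/\ell\le C\vartheta$. It also makes $P^\varepsilon(G)\ge1/2$, so that $E\omega_0\le CE\omega$ by (2.10). This proves (2.6).

Take $K$ to be the constant in (2.6) and apply Lemma 2. Finally, enlarge $K_0$ to at least $36K^2$. Then (2.5) and $p\le3(p-2)$ give $K\vartheta<p-2$. ∎

**Proof of Theorem 2.** By Lemma 2 it suffices to show that $E[\omega(V-c)]>0$. Put
$$z=y/\sqrt N,\qquad v=(|\zeta|^2-y^2)/N,\qquad a=R/N=1-v-z^2,\qquad \nu=(\theta^tS^{-1}\theta)^{1/2}.$$
This time use the weight $w=\lambda_S/(1+\nu^2)$. By (2.2),
$$\frac V{2n^*}=\frac v{1-v}-\frac{z^2}{a(1-v)},\qquad n^*h(F)=\frac a{a\nu^2+(1+\nu z)^2}.$$

Let $u=\nu^2/(1+\nu^2)$ and $B=1-uv$. The average of $(1+\nu^2)n^*h(F)$ over $\pm\varepsilon$ is
$$\frac{aB}{B^2-4z^2u(1-u)}. \tag{2.13}$$
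This is at least $a$. It is at most 1 exactly when
$$(1-uv)(z^2+(1-u)v)\ge4z^2u(1-u).$$
The left side is concave in $v\in[0,1-z^2]$. Its endpoint values are $z^2$ and $(1-u+uz^2)^2$, and both satisfy the inequality. So (2.13) lies in $[a,1]$. The same is true of $\lambda/\lambda_S$, because $aS\le W\le S$. Therefore
$$\tfrac12E[\omega(V-c)]\ge E\Bigl[w\Bigl(\frac{a^2v}{1-v}-\frac{z^2}{a(1-v)}-\frac c{2n^*}\Bigr)\Bigr]. \tag{2.14}$$

In any orthonormal coordinates, direct expansion gives $E^\varepsilon\zeta_j^2=1$, $E^\varepsilon\zeta_j^4\le3$, and $E^\varepsilon\zeta_j^2\zeta_k^2\le1$ for $j\ne k$. Hence
$$E^\varepsilon\frac{a^2v}{1-v}\ge E^\varepsilon[v-v^2-2vz^2]\ge\frac{p-1}N-\frac{(p-1)(p+3)}{N^2}.$$
On $\{a\ge1/2\}$ we have
$$\frac{z^2}{a(1-v)}\le \frac{z^2}{a^2}\le z^2\bigl(1+6(v+z^2)\bigr),$$
and the last expression has mean at most $1/N+6(p+2)/N^2$. Elsewhere $z^2/(a(1-v))\le N/R$. For $c\le\bar c$, the right side of (2.14) is thus at least
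$$7N^{-2}Ew-N\,E[w/R;\,R<N/2]. \tag{2.15}$$

To bound the last term, use $1/R\le1+\int_0^11\{R\le x\}x^{-2}\,dx$, then (2.3) and Lemma 1 with $k=3$. Put $q_1=5^{p/2}e^{-N/5}$. Here $\beta\ge(4/5)^3$, so $\beta^{-7/2}<11$. Also $q(N-4)\le e^{8/5}5^{-3/2}q_1^2<\frac5{11}q_1^2$. With $\gamma=\kappa^{3/2}N^3q_1$, we obtain
$$N\,E[w/R;\,R<N/2]\le N(q_1+2N^3\kappa^3q_1^2)\,Ew\le N^{-2}(\gamma+2\gamma^2)\,Ew .$$
The tangent at $N=80$ gives $3\log N\le10.15+0.0375N$. The condition on $N$ then yields
$$\log\gamma\le1.5\log\kappa+0.805p+10.15-0.1625N\le0.4 .$$
Hence $\gamma<1.5$ and $\gamma+2\gamma^2<6$, so (2.15) is positive. ∎

## 3. Comments

**1.** The leading constant in Theorem 1 cannot be raised. *Let $h(u)=1/(b+u)$ with $b\ge0$, and let $c>0$. If $\Delta_c\le0$ throughout $\mathcal S_1$, or throughout $\mathcal U_p$, then*
$$c\le2(p-2)-\frac{4[m(p-3)+2]}{(m+2)(m-1)}. \tag{3.1}$$
For $p\ge4$, a correction of order $p/m$ is therefore needed as well.

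To prove this, take any bounded errors in the class. Let $\theta=(x,0,\dots,0)^t$ and $s=1/(W^{-1})_{11}$. The average of $h(F)(r+t)$ over $\pm\varepsilon$ is $(rH-2t^2)/(H^2-4t^2)$, where $H=b+\rho+r$. After multiplication by $x^2\lambda$, it tends to $\lambda s(r-2\tau)/n^*$ as $x\to\infty$. The convergence is bounded, by (2.4), $\lambda r\le n^*|\bar e|^2$ and $F\ge n^*|X|^2/\operatorname{tr}S$.

The term of the loss that is quadratic in $c$, multiplied by $x^2$, has limit at least $(c\lambda/n^*)^2$. By Fatou's lemma, $\Delta_c\le0$ for all $\theta$ implies
$$E[c\lambda^2+2\lambda s\tau]\le2E[\lambda s(r-\tau)].$$
Now multiply the last $p-1$ coordinates of the errors by a factor tending to infinity. This preserves the class and leaves $s,r,\tau$ unchanged, while $\lambda\le s$ and $\lambda\to s$. Hence
$$E[s^2(c+2\tau)]\le2E[s^2(r-\tau)]. \tag{3.2}$$

Apply (3.2) to $N(0,NI)$ errors conditioned to lie in large balls. By monotone convergence it holds for the normal errors themselves. Partition off the first coordinate. Then
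$$r-\tau=n^*\bar e_2^tW_{22}^{-1}\bar e_2,\qquad s\tau=n^*(\bar e_1-W_{12}W_{22}^{-1}\bar e_2)^2 .$$
These are independent of $s\sim\chi^2_m$. Their means are $n^*g$ and $n^*(1+g)$, where $g=(p-1)/(m-1)$. Thus $c\le2n^*[(m+1)g-1]/(m+2)$, which is (3.1).

**2.** The logarithm in (1.3) cannot be removed. *There is an absolute constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $3\le m\le\log\kappa$, then no estimator (1.2) with $c>0$ and $h(u)=1/(b+u)$ has $\Delta_c\le0$ throughout $\mathcal U_\kappa$.* The condition on $m$ thus has the right order when $\kappa\ge p$. It also follows that symmetry alone does not suffice for these estimators at any sample size.

For the proof, let $\eta=\kappa^{-3/4}$ and $e_i=\xi_ia_i$, where $\xi_i=\varepsilon_iU_i^{1/\kappa}$. Take $a_1=(1,1-\eta,0,\dots,0)^t$. Let $a_2,\dots,a_{m+2}$ all equal the second coordinate vector, and let the remaining $a_i$ be the last $p-2$ coordinate vectors.

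For $\theta$ on the first axis, $R_1=R+y^2$ is the minimum that defines $R$, taken with the first coordinate omitted. So
$$R=\min_x\sum_{i=2}^{m+2}(1-x\xi_i)^2,\qquad R_1=\min_x\Bigl[(1-x(1-\eta)\xi_1)^2+\sum_{i=2}^{m+2}(1-x\xi_i)^2\Bigr].$$
By (2.2), $s=s_0R/(NR_1)$, where
$$s_0=\frac N{(S^{-1})_{11}}=\frac{\xi_1^2\sum_{2}^{m+2}\xi_i^2}{(1-\eta)^2\xi_1^2+\sum_{2}^{m+2}\xi_i^2}\le1 .$$
Consequently
$$s^2(r-2\tau)\le\frac{n^*}NJ,\qquad J=\frac{s_0^2R(2R-R_1)}{R_1^3},\qquad |J|\le\frac1{R_1}.$$
Lemma 1 in dimension one, with $w=1$ and $k=4$, gives $ER_1^{-3/2}\le(m\kappa)^C$. In particular, the right side of (3.2) is finite. To contradict (3.2), it is enough to show that $EJ<0$.

Let $\Omega$ be the event that $|\xi_i|\ge1-\kappa^{-7/8}$ for all $i\le m+2$. Then $P(\Omega^c)\le(m+2)\exp(-\kappa^{1/8})$, so $E[|J|;\Omega^c]=o(1)$ as $\kappa\to\infty$. If $\varepsilon_1,\dots,\varepsilon_{m+2}$ are not all equal, then $R_1\ge1$ and $J\le1$.

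With probability $2^{-m-1}$ these signs are all equal. On $\Omega$, the choice $x=\pm1$ then gives $R=o(\eta^2)$ and $R_1\le2\eta^2$. The identity
$$\min_x[(1-xu)^2+(1-xv)^2]=(u-v)^2/(u^2+v^2)$$
gives $R_1\ge\eta^2/4$ and $R\ge(|\xi_2|-|\xi_3|)^2/2$. Also $s_0\ge1/2$. For large $\kappa$, therefore,
$$J\le-\kappa^3(|\xi_2|-|\xi_3|)^2/64$$
on this event. Since $\operatorname{Var}|\xi_2|\sim\kappa^{-2}$, it follows that
$$EJ\le1+o(1)-2^{-m}\kappa/C .$$
This is negative for large $\kappa$, because $2^m\le\kappa^{0.7}$.

**3.** Condition (1.1) passes to subvectors with the same $\kappa$. One may therefore divide the coordinates of $Q^{1/2}Y_i$ into blocks, apply either theorem to each block, and add the risks. Blocks of three, with any remaining coordinates left alone, give the following consequence of Theorem 2.

*Let $p\ge3$, with $p>n$ allowed, and let $N\ge75+10\log\kappa$. Then a single explicit estimator has smaller risk than $X$ for all $\theta$ and all independent errors that have densities and finite variances and satisfy (1.1).*

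In particular, 75 observations suffice in every dimension $p\ge3$ for symmetric log-concave densities.

**4.** The theorems enlarge the model, at a cost in sample size. They do not replace the normal-theory bounds for small normal samples. It has not been shown that the term $(p/(p+b))^{1/2}$ in $c_*$ is necessary, or that $m$ must grow with $p$ when $\kappa=1$. As Berger et al. observed for $\delta^c$, the saving is small when $Q\Sigma$ has an exceptionally small characteristic root.
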